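# Limits of Learning in the Recurrent Random Neural Network

Claude

*Autonomous unpublished manuscript*

**A learning algorithm can succeed only if suitable weights exist. We study when they do for the recurrent random network model (Gelenbe 1993), with any number of hidden neurons, in the case where every neuron whose input varies is an output neuron. For stable networks and distinct output vectors with entries in $(0,1)$, we characterize the learnable training sets, up to boundary cases, by a family of linear inequalities. Two pairs on one neuron can already be impossible to learn. To double its output, its excitatory input must grow by a factor greater than $4(\sqrt2-1)$, other inputs being fixed. At a small distance $\varepsilon$ above this threshold, $\Theta(1/\varepsilon)$ hidden neurons are necessary and sufficient. If the output may be read at any neuron, the best exponent with which $n$ neurons can amplify a relative increase of the inputs is the Fibonacci number $F_{n+1}$.**

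## 1 Introduction

When a network fails to learn a set of examples, the fault may lie with the algorithm, with the size of the network, or with the model itself. Only a lower bound that holds for all weights can separate the last two causes from the first.

Gelenbe (1993) gave a gradient descent algorithm for the recurrent random network. In his formulation every neuron may receive an input and be assigned a desired output. This is natural in image processing, where one neuron stands for one pixel. Later authors improved the search for the weights by quasi-Newton, Levenberg–Marquardt, and nonnegative least-squares methods (Likas and Stafylopatis 2000; Basterrech *et al.* 2011; Timotheou 2008). Yin (2018) surveys this work.

The main result on the existence of suitable weights is the approximation theorem of Gelenbe *et al.* (1999). It concerns feedforward networks, in extended versions of the model, with separate input and output neurons. To our knowledge, the training sets that a recurrent random network can learn have not been characterized, and no sharp lower bound on the size of such a network has been given.

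In this paper we obtain three results, none of which depends on the learning algorithm.

1. Suppose that all the neurons with varying input are output neurons, and that the desired output vectors are distinct, with entries in $(0,1)$. We give inequalities that are necessary for a stable network to learn the training set. They are also sufficient in the interior of the cone that they define (Theorem 1, proved in the Appendix).
2. For two pairs that differ only in the excitatory input and the output of one neuron, we compute the exact limit of amplification for each number of hidden neurons (Theorem 2). Some of these training sets can never be learned. Others have $O(b)$ bits and can be learned, but only with $\Omega(2^b)$ neurons.
3. If the output is read at another neuron, arbitrary amplification is possible, but its exponent is at most $F_{n+1}$ with $n$ neurons. This bound is sharp (Theorem 3).

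The lower bounds in the last two results allow arbitrary feedback, arbitrary weights, and saturated neurons.

Several ideas come from earlier work. Timotheou (2008) used the fact that the network equations are linear in the weights once the excitation probabilities are given. Bengio *et al.* (2005) made learning convex by admitting all possible hidden units at once. Convex functions serve as a complete family of obstructions in Blackwell's (1953) comparison of experiments. Owen and Horowitz (2021) bound the logarithmic sensitivity of a finite Markov chain by the number of states at which a rate is perturbed. Theorem 3 is in the same spirit, but their bound does not apply here, since changing an input perturbs infinitely many states.

## 2 The Random Network Model

The network has $n$ neurons, each with a nonnegative integer potential. While its potential is positive, neuron $i$ sends excitatory and inhibitory signals to neuron $j$ at rates $w^+(i,j)\ge0$ and $w^-(i,j)\ge0$, where $j=i$ is allowed. It also sends signals out of the network at a departure rate $w^0(i)\ge0$. Its firing rate is

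$$r(i)=w^0(i)+\sum_j[w^+(i,j)+w^-(i,j)]>0$$

The algorithm of Gelenbe (1993) takes $w^0=0$. Our lower bounds cover that case. In our constructions, departures can be replaced by inhibitory links to one extra neuron that is never excited.

Neuron $i$ receives external excitatory and inhibitory signals at rates $\Lambda(i)$ and $\lambda(i)$. The excitation probabilities satisfy

$$q_i=\min\{1,N(i)/D(i)\}\tag{2.1}$$

where

$$N(i)=\Lambda(i)+\sum_jq_jw^+(j,i),\qquad D(i)=r(i)+\lambda(i)+\sum_jq_jw^-(j,i)$$

Call a neuron *reachable* if a path of excitatory links, possibly of length zero, leads to it from a neuron with $\Lambda>0$. By a *solution* we mean a nonnegative solution of 2.1 that vanishes at the unreachable neurons. It is positive at all the others. The network is *stable* if every $q_i<1$.

**Theorem (Gelenbe 1989).** *In a stable network, the stationary probability that the potentials equal $(\nu_1,\dots,\nu_n)$ is $\prod_i(1-q_i)q_i^{\nu_i}$.*

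Our proofs use only equation 2.1. They do not assume that the solution is unique; uniqueness is the case $\tau=1$ of Theorem 3.

**2.1 The Role of the Hidden Neurons.** A training set prescribes inputs $\Lambda_k(i),\lambda_k(i)$ and outputs $y_{ik}$, for $k=1,\dots,K$, at the neurons $i$ of a *visible* set $V$. Any number of *hidden* neurons may be added. Their inputs may be chosen freely but must not depend on $k$. A network *learns* the training set if its solutions satisfy $q_{ik}=y_{ik}$ for all $i\in V$ and all $k$. Stability will mean stability under all $K$ inputs.

From now on $q_i=(q_{i1},\dots,q_{iK})$ is a vector, called the *pattern* of neuron $i$. We read $y_i$, $\Lambda(i)$, $\lambda(i)$, $N(i)$, and $D(i)$ in the same way. Products, quotients, and inequalities of vectors are componentwise, and $\mathbf 1=(1,\dots,1)$.

In every case below, either the desired outputs are all positive or the support of $\Lambda_k$ is independent of $k$. The reachable neurons are then the same for all $k$. We delete the others and turn the links into them into departures, so that $q_i\in(0,1]^K$.

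Define the *net input* $I_i=\Lambda(i)-\lambda(i)q_i$ and the *overflow* $\sigma_i=N(i)-q_iD(i)\ge0$. Note that $\sigma_{ik}>0$ only if $q_{ik}=1$. We have

$$I_i-\sigma_i=r(i)q_i+\sum_jw^-(j,i)q_jq_i-\sum_jw^+(j,i)q_j\tag{2.2}$$

Conversely, patterns in $(0,1]^K$ that satisfy 2.2 with $\sigma=0$ satisfy 2.1.

Take the scalar product of 2.2 with an arbitrary $\psi_i\in\mathbb R^K$ and sum over $i$:

$$\begin{aligned}\sum_i\langle I_i-\sigma_i,\psi_i\rangle={}&\sum_iw^0(i)\langle q_i,\psi_i\rangle+\sum_{i,j}w^+(i,j)\langle q_i,\psi_i-\psi_j\rangle\\&+\sum_{i,j}w^-(i,j)\langle q_i,\psi_i+q_j\psi_j\rangle\end{aligned}\tag{2.3}$$

**Lemma 1.** *Suppose that for all $i,j$*

$$\langle q_i,\psi_i\rangle\ge\max\{0,\ \langle q_i,\psi_j\rangle,\ -\langle q_iq_j,\psi_j\rangle\},\qquad\langle\mathbf 1,\psi_i\rangle\le0,\qquad\langle\sigma_i,\psi_i\rangle\ge0\tag{2.4}$$

*Then every term on the right of 2.3 is nonnegative, and $\sum_{i\in V}\langle I_i,\psi_i\rangle\ge0$.*

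*Proof.* The first assertion is immediate, and it gives $\sum_i\langle I_i,\psi_i\rangle\ge0$. At a hidden neuron $I_i$ is a nonnegative combination of $\mathbf 1$ and $-q_i$, so $\langle I_i,\psi_i\rangle\le0$. □

For $K=2$ these conditions have a geometric form. The *ratio* of a positive vector $(u_1,u_2)$ is $u_1/u_2$. Let $\rho_i$ be the ratio of $q_i$. With $\psi_i$ we associate a line $\ell_i$ and its *reflection* $L_i$:

$$\ell_i(x)=\psi_{i1}x+\psi_{i2},\qquad L_i(x)=-\frac{\ell_i(\rho_ix)}{\max\{1,\rho_i\}}$$

**Lemma 2.** *Let $K=2$, and let $\phi\ge0$ be convex on $(0,\infty)$ with $\phi(1)=0$. Suppose that each $\ell_i$ is a supporting line of $\phi$ at $\rho_i$, with $\ell_i=0$ if $\rho_i=1$. If $L_i\le\phi$ for all $i$, then 2.4 holds.*

*Proof.* Put $\bar q_j=\max\{q_{j1},q_{j2}\}\le1$. For a vector $u$ of ratio $x$,

$$\langle u,\psi_j\rangle=u_2\ell_j(x),\qquad-\langle uq_j,\psi_j\rangle=u_2\bar q_jL_j(x)\tag{2.5}$$

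Both are at most $u_2\phi(x)$, while $\langle q_i,\psi_i\rangle=q_{i2}\phi(\rho_i)\ge0$. Taking $u=q_i$ and $u=\mathbf 1$ gives the first two conditions.

If $\rho_i>1$, then $\sigma_{i2}=0$ and the slope $\psi_{i1}$ is nonnegative. If $\rho_i<1$, then $\sigma_{i1}=0$ and the slope is nonpositive, so $\psi_{i2}=\phi(\rho_i)-\psi_{i1}\rho_i\ge0$. This gives the third condition. □

## 3 What the Recurrent Random Network Can Learn

Consider a stable neuron with firing rate $r$. Suppose that it receives excitatory and inhibitory flows $a,b\in(0,\infty)^K$ in the $K$ examples. It then emits the flow $ra/(r\mathbf 1+b)$.

We call $\Phi:(0,\infty)^K\to[0,\infty)$ a *contrast* if it is convex, positively homogeneous of degree one, zero at $\mathbf 1$, and satisfies

$$\Phi\Big(\frac{ra}{r\mathbf 1+b}\Big)\le\Phi(a)+\Phi(b)\qquad\text{whenever }r>0\text{ and }a<r\mathbf 1+b\tag{3.1}$$

Thus a contrast measures how much a flow varies among the examples, in such a way that one neuron cannot create variation. Up to boundary cases, contrasts account for every obstruction to learning.

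**Theorem 1.** *Fix patterns $y_i\in(0,1)^K$, $i\in V$, such that the $K$ output vectors $(y_{ik})_{i\in V}$ are distinct. Let $\mathcal C$ be the closed convex cone of all $I=(I_i)_{i\in V}$ such that*

$$\sum_{i\in V}\langle I_i,\psi_i\rangle\ge0\tag{3.2}$$

*for every contrast $\Phi$ and all subgradients $\psi_i\in\partial\Phi(y_i)$. Then $\mathcal C$ has nonempty interior. For a training set with these outputs, put $I_i=\Lambda(i)-\lambda(i)y_i$.*

*(a) If a stable network learns the training set, then $I\in\mathcal C$.*

*(b) If $I$ is in the interior of $\mathcal C$, then some finite stable network learns it.*

The proof is in the Appendix. We now turn to explicit obstructions. The first says that a network cannot more than double the relative change at every pixel that changes between two images.

**Proposition 1.** *Let two distinct inputs have the same inhibitory rates, and let $\tau^{-1}\Lambda_2(i)\le\Lambda_1(i)\le\tau\Lambda_2(i)$ for all $i$. In any network, some neuron whose input changes has $\max\{\rho_i,1/\rho_i\}\le2\tau-1$. The bound is attained.*

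*Proof.* Let $V$ be the set of neurons whose input changes. Suppose that $R=\min_{i\in V}\max\{\rho_i,1/\rho_i\}>2\tau-1$. Take

$$\phi(x)=\max\{2-(R+1)x,\ 1-x,\ x-1,\ 2x-R-1\}$$

Use these four lines, in order, for ratios in $(0,1/R]$, $(1/R,1)$, $(1,R)$, and $[R,\infty)$. Their reflections are at most

$$(1+1/R)x-2,\qquad x-1,\qquad1-x,\qquad1+1/R-2x$$

The first of these is the average of $x-1$ and $2x-R-1$ with weights $1-1/R$ and $1/R$. The last is the same average of $1-x$ and $2-(R+1)x$. Hence Lemma 2 applies.

For $i\in V$, the line $\ell_i$ is negative on $[1/\tau,\tau]$. Therefore $\langle I_i,\psi_i\rangle\le\langle\Lambda(i),\psi_i\rangle<0$, contradicting Lemma 1.

For equality, take $R=2\tau-1$ and two neurons that inhibit each other with weight 1, without departures. The inputs $\Lambda(1)=(1+1/R,\,2/R)$ and $\Lambda(2)=(2/R,\,1+1/R)$ give $q_1=(1,1/R)$ and $q_2=(1/R,1)$. □

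**3.1 Two Pairs on One Neuron.** For $R>1$ and $m\ge1$, define

$$H(z,\theta)=\frac{R(1-z)+z\theta}{1-z+z/R}$$

$$T_m(R)=\min_{0\le h\le1}H\big((1-h)^m,\,[1+(R-1)h]^{-m}\big),\qquad T(R)=\min_{0\le z\le1}H(z,z^{R-1})$$

**Theorem 2.**

*(a) Let two inputs differ only in the excitatory rate of neuron $i$, with $\Lambda_1(i)=\tau\Lambda_2(i)>0$. If the network has at most $m$ other neurons and $q_{i1}\ge Rq_{i2}$, then $\tau\ge T_m(R)$.*

*(b) Consider one visible neuron with $\Lambda=(\tau,1)$, $\lambda=0$, and desired outputs $(y,y/R)$, where $\tau<R$. If $y=1$ and $\tau\ge T_m(R)$, a network with $m$ hidden neurons learns these pairs. If $0<y<1$ and $\tau>T_m(R)$, a stable network with $m+1$ hidden neurons learns them.*

*(c) There are constants $c,C>0$, depending only on $R$, such that*

$$c/m\le T_m(R)-T(R)\le C/m$$

Thus the pairs in (b) can be learned if and only if $\tau>T(R)$. As $\tau$ decreases to $T(R)$, the least number of hidden neurons is $\Theta(1/[\tau-T(R)])$.

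For $R=2$, the substitution $u=2-z$ gives $H(z,z)=2(u+2/u-2)$. Hence

$$T(2)=4(\sqrt2-1)=1.6568\ldots$$

We first collect the properties of $T_m$, including part (c).

**Lemma 3.** *If $0\le j\le m$ and $h_1,\dots,h_j\in[0,1)$, then*

$$H\Big(\prod_l(1-h_l),\ \prod_l[1+(R-1)h_l]^{-1}\Big)\ge T_m(R)\tag{3.3}$$

*Moreover $1\le T(R)<T_m(R)<R$, and Theorem 2(c) holds.*

*Proof.* Append zeros so that $j=m$. Let $\bar h$ be the mean of the $h_l$, and define $h$ by $(1-h)^m=\prod_l(1-h_l)$. The inequality of arithmetic and geometric means gives $\bar h\le h$, and also

$$\prod_l[1+(R-1)h_l]\le[1+(R-1)\bar h]^m\le[1+(R-1)h]^m$$

Since $H$ is nondecreasing in $\theta$, this proves 3.3.

We have $H(z,\theta)<R$ when $z>0$ and $\theta<1$. Together with 3.3, this gives $T_m\le T_1<R$. The numerator of $H(z,z^{R-1})$ is $R(1-z)+z^R\ge1$, and its denominator is at most 1. Thus $T\ge1$.

Now write $z=(1-h)^m=e^{-u}$. Then

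$$[1+(R-1)h]^{-m}=z^{R-1}e^{mg(u/m)},\qquad g(x)=(R-1)x-\ln[1+(R-1)(1-e^{-x})]$$

Here $g(x)>0$ for $x>0$, and $g(x)\sim R(R-1)x^2/2$ as $x\to0$. So the function of $z$ minimized in $T_m$ is at least $H(z,z^{R-1})$. On any fixed compact subset of $(0,1)$, the difference lies between $c/m$ and $C/m$.

Both minima are attained in $\{z:H(z,z^{R-1})\le T_1\}$. This is a compact subset of $(0,1)$, because $H(z,z^{R-1})=R$ at $z=0$ and at $z=1$. Part (c) follows. □

*Proof of Theorem 2(a).* We construct a function $\phi$ adapted to the ratios that occur in the given network. Put

$$t=T_m(R),\qquad\alpha=\frac1{R-1},\qquad\gamma=\frac1{R-t}\ge\alpha$$

Let $\theta_1>\dots>\theta_p$ be the distinct ratios smaller than 1, so that $p\le m$, and put $\theta_0=1$. Define $h_j>0$ and $z_j$ by

$$\theta_{j-1}=[1+(R-1)h_j]\theta_j,\qquad z_0=1,\qquad z_j=(1-h_j)z_{j-1}$$

Let $J\in\{0,\dots,p\}$ be the largest index such that $\gamma z_j\theta_j\ge\alpha$ for all $j\le J$. For $1\le j\le J$ we then have $h_j<1$, and the numbers $s_j=\alpha/(z_j\theta_j)$ satisfy

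$$\alpha\le s_1\le\dots\le s_J\le\gamma$$

Let $\phi$ be the continuous function with $\phi(1)=0$ and the following slopes:

| Interval | $(0,\theta_J]$ | $[\theta_j,\theta_{j-1}]$, $1\le j\le J$ | $[1,R]$ | $[R,\infty)$ |
|---|---|---|---|---|
| Slope | $-\gamma$ | $-s_j$ | $\alpha$ | $\gamma$ |

It is convex, and $\phi(x)\ge\alpha|x-1|$. Also $\phi(R)=1$, and $\phi(x)=\gamma(x-t)$ for $x\ge R$. Since $s_j(\theta_{j-1}-\theta_j)=h_j/z_j=1/z_j-1/z_{j-1}$, we have

$$\phi(\theta_j)=1/z_j-1,\qquad0\le j\le J\tag{3.4}$$

To a neuron of ratio $\rho\ne1$, assign the line $\ell$ that agrees with $\phi$ immediately to the right of $\rho$. Assign the zero line when $\rho=1$. We check that each reflection $L$ lies below $\phi$.

*Case 1: $1<\rho<R$.* Here $L(x)=\alpha(1/\rho-x)\le\alpha(1-x)\le\phi(x)$.

*Case 2: $\rho\ge R$.* Here $L(x)\le\gamma(t/R-x)$. The function $\phi(x)+\gamma x$ attains its minimum at $\theta_J$. By 3.4 it therefore suffices that

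$$1/z_J-1\ge\gamma(t/R-\theta_J)$$

This rearranges to $t\le H(z_J,\theta_J)$, which is 3.3.

*Case 3: $\rho<1$.* The slope of $L$ lies in $(0,\gamma]$, and $L(1)=-\phi(\rho)\le0$. Since $\phi$ is linear on $[1,R]$ and has slope $\gamma$ beyond $R$, it suffices to show that $L(R)\le1$.

If $\rho=\theta_j$ with $j\le J$, then 3.4 gives

$$L(R)=s_j(R-1)\theta_j-\phi(\theta_j)=1$$

Otherwise $J<p$ and $\rho\le\theta_{J+1}$. Using $R\theta_{J+1}-\theta_J=(R-1)(1-h_{J+1})\theta_{J+1}$, we obtain

$$L(R)=\gamma(R\rho-\theta_J)-\phi(\theta_J)\le1+\frac1{z_J}\Big(\frac{\gamma z_{J+1}\theta_{J+1}}{\alpha}-1\Big)<1$$

by the choice of $J$.

Lemmas 1 and 2 now apply with $V=\{i\}$. Since $\psi_i=\gamma(1,-t)$ and $\lambda(i)$ is constant,

$$0\le\langle I_i,\psi_i\rangle\le\langle\Lambda(i),\psi_i\rangle=\gamma\Lambda_2(i)(\tau-t)$$

Hence $\tau\ge t$. □

*Proof of Theorem 2(b).* We use an excitatory chain of neurons $1,\dots,m$. Neuron 0 inhibits every neuron of the chain and is inhibited by the last one.

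Fix $0<h<1$ and $0<\kappa\le1$. Put $z_j=(1-h)^j$ and $\theta_j=[1+(R-1)h]^{-j}$. Give neuron 1 the constant excitatory input 1, and set

$$\begin{aligned}w^-(0,j)&=R(z_{j-1}-z_j)/\kappa^2,&&1\le j\le m\\w^+(j,j+1)&=z_j/\kappa,&&1\le j<m\\w^-(m,0)&=z_m/\kappa\end{aligned}$$

There are no other links and no departures.

Take $q_0=\kappa(1,1/R)$ and $q_j=\kappa(\theta_j,1)$ for $j\ge1$. Then, for $j\ge1$,

$$N(j)=z_{j-1}(\theta_{j-1},1),\qquad D(j)=\kappa^{-1}z_{j-1}\big(1+(R-1)h,\ 1\big)$$

so 2.1 holds along the chain. It holds at neuron 0 with the input

$$\Lambda(0)=\kappa^{-1}(1-z_m)(R,1)+\kappa z_m(\theta_m,1/R)\tag{3.5}$$

The ratio of this vector is continuous in $(h,\kappa,R)$. It equals $H(z_m,\theta_m)$ when $\kappa=1$, and it tends to $R$ as $h\to0$.

If $y=1$, take $\kappa=1$ and choose $h$ so that the ratio is $\tau$. Multiplying all rates by a constant gives $\Lambda(0)=(\tau,1)$, and neuron 0 is the visible neuron.

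If $y<1$ and $\tau>T_m(R)$, continuity lets us carry out the construction with some $R'>R$ in place of $R$ and some $\kappa<1$, again obtaining $\Lambda(0)=(\tau,1)$. Move this input to a new visible neuron $v$ with pattern $(y,y/R)$. Put $\beta=(R-\tau)/(R'-R)>0$, and choose two excitatory weights so that

$$w^+(v,0)q_v=(1+\beta)(R,1),\qquad w^+(0,v)q_0=\beta(R',1)$$

The difference of these flows is $(\tau,1)$. Hence 2.2 holds at $v$ and at 0 with no overflow. The other equations are unchanged, and all patterns are smaller than $\mathbf 1$. □

**Remark.** For $y<1$ and $\tau=T(R)$, the training set is a limit of sets learned by stable networks but cannot itself be learned. So Theorem 1(b) does not extend to the whole of $\mathcal C$.

**3.2 Reading the Output at Another Neuron.** Let $F_0=0$, $F_1=1$, and $F_{j+1}=F_j+F_{j-1}$.

**Theorem 3.** *Let $\tau\ge1$, and let two inputs to an $n$-neuron network satisfy, for all $i$,*

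$$\Lambda_2(i)\le\Lambda_1(i)\le\tau\Lambda_2(i),\qquad\lambda_2(i)\le\lambda_1(i)\le\tau\lambda_2(i)$$

*Then every neuron satisfies*

$$\tau^{-F_{n+1}}q_{i2}\le q_{i1}\le\tau^{F_{n+1}}q_{i2}$$

*For every $n$ and every $\tau>1$, neither exponent can be improved, even for stable feedforward networks.*

*Proof.* We may assume that $\tau>1$, since the case $\tau=1$ follows by a limit. The main step shows that the ratios cannot leave a large gap.

*Claim.* Let $A\ge\tau$ and $B\ge1$, and let $S$ be the set of neurons with ratio outside $[1/B,A]$. If $S$ is nonempty, some neuron of $S$ has ratio in $[1/(AB),AB]$.

Suppose not, and take $\phi(x)=\max\{0,\ x-A,\ 1/B-x\}$. Assign the zero line outside $S$. On $S$ the supporting line is unique, and

$$\begin{aligned}L_i(x)&=A/\rho_i-x<1/B-x&&\text{if }\rho_i>AB\\L_i(x)&=\rho_ix-1/B<\rho_i(x-A)&&\text{if }\rho_i<1/(AB)\end{aligned}$$

Thus $L_i<\phi$ for $i\in S$, and also $\bar q_iL_i<\phi$. By Lemmas 1 and 2, every term on the right of 2.3 is nonnegative.

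Each nonzero $\Lambda(i)$ or $\lambda(i)$ has its ratio in $[1,\tau]$, where $\phi=0$. By 2.4 and 2.5, the terms $\langle\Lambda(i),\psi_i\rangle$, $-\langle\lambda(i)q_i,\psi_i\rangle$, and $-\langle\sigma_i,\psi_i\rangle$ on the left of 2.3 are nonpositive. Hence all terms on both sides vanish. This has three consequences.

1. No neuron of $S$ receives inhibition, from outside or from another neuron, because $\bar q_iL_i<\phi$.
2. No neuron of $S$ has overflow, because $\psi_{ik}>0$ at the larger component of $q_i$.
3. No neuron of $S$ has departures or links to neurons outside $S$, because $\langle q_i,\psi_i\rangle>0$.

Summing 2.2 over $S$ now gives

$$\sum_{i\in S}\Lambda(i)+\sum_{j\notin S,\ i\in S}w^+(j,i)q_j=0$$

So the neurons of $S$ are unreachable. This contradiction proves the claim.

Consider the numbers $\log_\tau\rho_i$, and start with the interval $[-b,a]=[0,1]$. As long as one of these numbers lies outside it, the claim lets us include a further neuron by raising either $a$ or $b$ to at most $a+b$. By induction, after $j$ steps

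$$\min\{a,b\}\le F_j,\qquad\max\{a,b\}\le F_{j+1}$$

There are at most $n$ steps, which proves the bound.

For sharpness, let $x=(\tau,1)$, and introduce the symbols $q_{-1}=\mathbf 1$ and $q_0=x$. For $1\le j\le n$, give neuron $j$ the excitation $c_j\varepsilon^jq_{j-2}$, the inhibition $\varepsilon^jq_{j-1}$, and the firing rate $\varepsilon^{j+1/2}$. The terms containing $q_{-1}$ or $q_0$ are external inputs. The weights leaving neuron $j$ sum to $O(\varepsilon^{j+1})$, so for small $\varepsilon$ departures make up the rest of its firing rate. In the absence of saturation,

$$q_j=\frac{c_jq_{j-2}}{q_{j-1}+\sqrt\varepsilon\,\mathbf 1}$$

As $\varepsilon\to0$, this tends to a constant times $x^{e_j}$, where $e_j=e_{j-2}-e_{j-1}=(-1)^jF_{j+1}$. Choose the $c_j>0$ successively so that all the limits are smaller than $\mathbf 1$. The network is then stable for small $\varepsilon$, and $\rho_n\to\tau^{e_n}$. Exchanging the sources of excitation and inhibition of neuron $n$ changes the sign of $e_n$. □

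**3.3 Complexity.** Gelenbe (1993) estimates the cost of a weight update as a polynomial in $n$. The theorems above bound the error that any sequence of updates must leave, and the value of $n$ itself.

*An error that no network removes.* Give one visible neuron the excitatory inputs $(\tau,1)$, with $0<\tau\le4(\sqrt2-1)$, and the desired outputs $(1,0)$. By Theorem 2, its outputs $(q,q')$ satisfy $q<2q'$ in every network. The distance from $(1,0)$ to this half-plane is $1/\sqrt5$. Hence the quadratic cost satisfies

$$\tfrac12\big[(q-1)^2+q'^2\big]>\tfrac1{10}$$

whatever the weights and the number of hidden neurons.

*Exponential size for two pairs.* Let the desired outputs be $(1/2,1/4)$, and let $\tau$ be the least multiple of $2^{-b}$ above $4(\sqrt2-1)$, where $b\ge2$. This training set has $O(b)$ bits. By Theorem 2 a stable network learns it, but every network that does so has $\Omega(2^b)$ neurons. Any algorithm that lists the neurons of such a network takes exponential time.

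The same lower bound holds for large $b$ if errors of $2^{-b}$ are tolerated. The output ratio is then at least $2-O(2^{-b})$. The functions $T_m$ are Lipschitz near $R=2$, uniformly in $m$, as one sees by differentiating the expression to be minimized and using $mh(1-h)^m\le1$. Thus $T_m(2)-T(2)=O(2^{-b})$, and part (c) applies.

*Separate input and output neurons.* Let $\tau>1$, and let one neuron, with no desired output, receive the excitatory input $(\tau,1)$. All other inputs are constant. Suppose that another neuron must produce $(1,0)$ with errors at most $\delta$, where $0<\delta<1/2$. Put

$$M=\ln(1/\delta-1)/\ln\tau$$

By Theorem 3, a network of $n$ neurons can do this only if $F_{n+1}\ge M$. Conversely, $F_n>M$ suffices when $n\ge2$. Give the input neuron the firing rate $2\tau$, use its pattern as $q_0$ in the construction above, and add $n-1$ neurons. Take the last exponent positive, and choose the last constant so that the first output is slightly above $1-\delta$. The least size is therefore

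$$\frac{\ln M}{\ln[(1+\sqrt5)/2]}+O(1)\qquad\text{as }M\to\infty$$

*Sensitivity.* As $R\to1$ with $m$ fixed, the expression minimized in $T_m$ equals

$$1+(R-1)[1-mh(1-h)^m]+O((R-1)^2)$$

uniformly in $h$. With $n=m+1$, the maximum of $mh(1-h)^m$ is $(1-1/n)^n$. Thus, for $n\ge2$ and wherever the derivatives exist, Theorems 2 and 3 give for a single input

$$\frac{\partial\ln q_i}{\partial\ln\Lambda(i)}\le\frac1{1-(1-1/n)^n}<\frac e{e-1},\qquad\Big|\frac{\partial\ln q_j}{\partial\ln\Lambda(i)}\Big|\le F_{n+1}$$

## Appendix: Existence of a Network That Learns a Training Set

We prove Theorem 1 using two classical results.

- Every subgradient of a finite convex function on an open convex subset of $\mathbb R^K$ is a convex combination of limits of gradients, taken at points that tend to the given point (Rockafellar 1970, Theorem 25.6).
- Let $\mathcal K$ be a convex cone in a real vector space $E$, and let $E_0$ be a subspace with $E=E_0+\mathcal K$. Then a linear functional on $E_0$ that is nonnegative on $E_0\cap\mathcal K$ extends to one on $E$ that is nonnegative on $\mathcal K$ (Riesz 1923).

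**Lemma 4.** *Let the $y_i$ be as in Theorem 1. Let $\mathcal A\subseteq(0,\infty)^K$ contain $\mathbf 1$ and all the $y_i$. Suppose that it is closed under sums, positive multiples, and the operations $(a,b)\mapsto a/(r\mathbf 1+b)$ for $r>0$. Then $\mathcal A=(0,\infty)^K$.*

*Proof.* Since the output vectors are distinct, some positive combination $u$ of the $y_i$ has distinct components. The closure of $\mathcal A$ in $(0,\infty)^K$ is closed under quotients, and hence under products. For every $k$ and every positive integer $p$, it therefore contains

$$\frac{2\cdot\mathbf 1}{(u/u_k)^p+(u/u_k)^{-p}}$$

As $p\to\infty$, this vector tends to the $k$th unit vector. Taking positive combinations shows that $\mathcal A$ is dense in $(0,\infty)^K$. A dense convex subset of an open convex set in $\mathbb R^K$ is the whole set. □

*Proof of Theorem 1(a).* Let $\Phi$ be a contrast. Extend the given $\psi_i$ by choosing any $\psi_i\in\partial\Phi(q_i)$ at the hidden neurons. By convexity and homogeneity,

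$$\langle q_i,\psi_i\rangle=\Phi(q_i),\qquad\langle u,\psi_i\rangle\le\Phi(u)\quad\text{for all }u>0$$

Stability gives $\sigma=0$. Only the condition involving $q_iq_j$ in 2.4 remains to be checked.

Let $\Phi$ be differentiable at $v\in(0,1)^K$. Put $a=(r\mathbf 1+b)v$ in 3.1 and let $r\to\infty$:

$$0\le\Phi(b)+r[\Phi(v+bv/r)-\Phi(v)]\longrightarrow\Phi(b)+\langle bv,\nabla\Phi(v)\rangle$$

By limits and convex combinations, $\Phi(b)+\langle bv,\psi\rangle\ge0$ for every $v\in(0,1)^K$ and every $\psi\in\partial\Phi(v)$. Take $b=q_i$ and $v=q_j$. Lemma 1 then gives 3.2. □

*Proof of the rest of Theorem 1.* Consider the visible neurons, with patterns $q_i=y_i$, together with one hidden neuron for every $v\in(0,1)^K$. This neuron has pattern $v$ and is also denoted by $v$.

Let $E$ be the space of finitely supported maps from these neurons to $\mathbb R^K$, and let $E_0$ be the subspace supported on $V$. Write $[u]_i$ for the map equal to $u$ at $i$ and to zero elsewhere. Let $\mathcal K$ consist of the finite nonnegative combinations of

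$$[q_i]_i,\qquad[q_i]_i-[q_i]_j,\qquad[q_i]_i+[q_iq_j]_j,\qquad-[\mathbf 1]_v\tag{A.1}$$

where $i,j$ are arbitrary and $v$ is hidden. These represent a departure, an excitatory link, an inhibitory link, and a constant input.

Put $\mathcal C_0=E_0\cap\mathcal K$. If $I\in\mathcal C_0$, the coefficients of such a combination specify finitely many weights and constant hidden inputs. With these, 2.2 holds with no overflow and with visible net inputs $I$.

*Step 1: $E=E_0+\mathcal K$.* Put $\mathcal M=E_0+\mathcal K$. Let $\mathcal A$ be the set of $a>0$ such that both $-[a]_v$ and $[av]_v$ belong to $\mathcal M$ for every hidden $v$. It is closed under sums and positive multiples.

The second and third generators in A.1 show that

$$-[q_i]_i\in\mathcal M\quad\Longrightarrow\quad q_i\in\mathcal A\tag{A.2}$$

Hence $\mathcal A$ contains the $y_i$. It also contains $\mathbf 1$, by A.2 and the fourth generator at $v=\mathbf 1/2$.

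Let $a,b\in\mathcal A$ and $r>0$. Choose $t>0$ so that $v=ta/(r\mathbf 1+b)<\mathbf 1$. Then

$$-r[v]_v=-[ta]_v+[bv]_v\in\mathcal M$$

so $v\in\mathcal A$ by A.2. Lemma 4 now gives $\mathcal A=(0,\infty)^K$.

Finally, for any $u\in\mathbb R^K$, any hidden $v$, and large $t$, we have $[u]_v=t[v]_v-[tv-u]_v\in\mathcal M$. Thus $\mathcal M=E$.

*Step 2: $\mathcal C$ lies in the closure of $\mathcal C_0$.* Let the functional $I\mapsto\sum_{i\in V}\langle I_i,\psi_i\rangle$ be nonnegative on $\mathcal C_0$. By Step 1 it extends to a functional that is nonnegative on all the generators A.1. The extension assigns a vector $\psi_j$ to every neuron. Define

$$\Phi(u)=\sup_j\langle u,\psi_j\rangle$$

By the second generator, $\Phi(q_i)=\langle q_i,\psi_i\rangle$ for every $i$. Since every positive vector is a multiple of a pattern, $\Phi$ is finite on $(0,\infty)^K$. It is convex and homogeneous, and $\psi_i\in\partial\Phi(q_i)$.

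The first generator gives $\Phi\ge0$. The fourth, at $v=\mathbf 1/2$, gives $\Phi(\mathbf 1)=0$. The third gives $-\langle bv,\psi_v\rangle\le\Phi(b)$ for all $b>0$, by homogeneity. For $v=a/(r\mathbf 1+b)<\mathbf 1$ we conclude that

$$\Phi(rv)=\langle a,\psi_v\rangle-\langle bv,\psi_v\rangle\le\Phi(a)+\Phi(b)$$

So $\Phi$ is a contrast, and the functional is nonnegative on $\mathcal C$. The separation theorem in the finite-dimensional space $E_0$ completes this step.

*Step 3: $\mathcal C_0$ has nonempty interior.* Otherwise a nonzero functional $(\psi_i)_{i\in V}$ vanishes on $\mathcal C_0$. Since $[y_i]_i\in\mathcal C_0$, the contrast constructed from it in Step 2 vanishes at every $y_i$. By convexity, homogeneity, and 3.1, its zero set satisfies the hypotheses of Lemma 4. Thus $\Phi=0$, and its subgradients $\psi_i$ are zero, a contradiction.

*Step 4: interior points of $\mathcal C_0$ are learned.* Let $I$ be such a point, arising from any nonnegative inputs. For small $\varepsilon>0$ we have $I-\varepsilon\sum_{i\in V}[y_i]_i\in\mathcal C_0$. We may therefore represent $I$ with a positive departure rate at each visible neuron.

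Delete every hidden neuron from which no path of links, of either sign, leads to $V$. Turn the links into deleted neurons into departures. The remaining network is finite, its equations are unchanged, and all its firing rates are positive.

It remains to check reachability. Let $U$ be the set of neurons that are unreachable under the $k$th input. Sum the $k$th components of 2.2 over $U$. No excitation enters $U$, so

$$\sum_{i\in U}q_{ik}\Big[r(i)-\sum_{j\in U}w^+(i,j)\Big]\le0$$

Every bracket is nonnegative and must therefore vanish. So $U$ has no departures, and no links leave it. But every neuron leads to a visible neuron, and visible neurons have departures. Hence $U$ is empty. The patterns thus form solutions of 2.1 with all components smaller than 1, and the network learns the training set.

By Steps 3 and 4 and part (a), $\mathcal C$ has nonempty interior. A convex set in a finite-dimensional space has the same interior as its closure. By Step 2, the interior of $\mathcal C$ is therefore contained in that of $\mathcal C_0$, and Step 4 gives part (b). □
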